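\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\Kt}{\tilde{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Constant Rate from Arbitrarily Small Caches on Suitably Lifted Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching when a server with $N$ files reaches its users through one layer of relays. Each user is attached to $r\ge2$ relays and caches a fraction $\mu$ of the library, and each relay serves $\Kt$ users. For fixed $r$, the known schemes for resolvable networks have a server-to-relay rate of order $(1-\mu)\min\{\Kt,N,1/\mu\}$. We show that a suitable topology removes this growth altogether. For every $\mu>0$, every such network, resolvable or not, has a finite lift (a degree-preserving rewiring of many copies of it) on which the rate $5(1-\mu)/r$ is achievable for all $N$, with relay-to-user rate at most $3(1-\mu)/r$. No network allows either rate to be below $(1-\mu)/r$. For fixed $r$, the number of copies is $\Kt^{O(\log^3(2/\mu))}$. We also determine, within a factor depending only on $r$, the best server-to-relay rate over all resolvable topologies as a function of the relay-to-user rate. For small caches it has a sharp threshold at $1/(r-1)$. Finally, when the relays are the points of an $n$-dimensional grid of fixed side $r$ and the users are its axis-parallel lines, the optimal rate is of order $(1-\mu)\min\{n,\log(2N),\log(2/\mu)\}$, with no rewiring. The schemes are linear, use uncoded placement and need large files. The lower bounds hold for all schemes.
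\end{abstract}

\section{Introduction}
Caches at the receivers let a content provider move part of its traffic to hours when the network is idle. Maddah-Ali and Niesen \cite{MN} showed that they also create multicasting opportunities among users who want different files. If $K$ users share one link to a server with $N$ files, and each user caches a fraction $\mu$ of the library, then the optimal rate is of order $(1-\mu)\min\{K,N,1/\mu\}$. The rate stays bounded as users are added, but it is inversely proportional to the cache size.

Tang and Ramamoorthy \cite{TR}, following Ji et al.\ \cite{Ji}, studied a server that reaches the users through relays, with $r$ relays per user and $\Kt$ users per relay. They introduced the class of resolvable networks. On every such network they achieved a server-to-relay rate $R_1$ and a relay-to-user rate $R_2$ with
\begin{equation}
\label{eq:TR}
R_1\le\frac{1-\mu}{r}\min\Big\{\Kt,N,\frac1\mu\Big\},\qquad R_2=\frac{1-\mu}{r},
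\end{equation}
and they left general topologies as an open problem. The bound (\ref{eq:TR}) depends on the topology only through the two degrees. To our knowledge, no later scheme improves its order, for fixed $r$, on any resolvable network. One may therefore ask whether the $1/\mu$ law holds in every network in which the users greatly outnumber the relays, and if not, how much a good topology can gain.

In this work we answer both questions. Already with two relays per user, a good topology reduces $R_1$ to a constant, however small the caches are and however many users each relay serves. In our schemes the users decode by combining the signals of different relays. The server cancels the interference arriving from one relay by sending a correction through another. The correction disturbs further users, who are corrected in turn. We arrange that every such chain ends at a user who has cached the interfering symbol, although only a tiny fraction of the users have done so.

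\subsection{Main contributions}
Let $r\ge2$ and $\Lambda=\min\{N,1/\mu\}$. All rates are for worst-case demands and large files.
\begin{itemize}
\item Every network with at most $D$ users per relay has a lift on which $R_1$ is arbitrarily close to $4(1-\mu)/r$ for even $r$, or to at most $4.5(1-\mu)/r$ for odd $r$ (Theorem~\ref{thm:lift}). The rate $R_2$ is about twice that in (\ref{eq:TR}). Lifting preserves the degrees and resolvability. For fixed $r$ and accuracy, the lift uses $D^{O(\log^3(2\Lambda))}$ copies of the network. With only $D^{O(1/\epsilon^3)}$ copies, $R_1=O(\Lambda^\epsilon)$ is achievable for all $N$ and $\mu$.
\item On the Hamming networks, which extend Example~2 of \cite{TR} to $n$ dimensions, the optimal $R_1$ is of order $(1-\mu)\min\{n,\log(2\Lambda)\}$ for every fixed $r$ (Theorems~\ref{thm:ham} and~\ref{thm:hamconv}). The term $\Lambda$ in (\ref{eq:TR}) is thus replaced by its logarithm.
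\item For $\mu>0$ we find the least $R_1$ over all resolvable topologies as a function of $R_2$, within a factor $18r$ and an arbitrarily small slack in the rates (Theorem~\ref{thm:threshold}). For fixed $R_2<1/(r-1)$ and small $\mu$, the order of (\ref{eq:TR}) cannot be improved on any network. For $R_2>1/(r-1)$, a constant $R_1$ is achievable on a suitable one.
\end{itemize}

Section~\ref{sec:form} gives the model and reviews earlier work. Section~\ref{sec:scheme} constructs the schemes and the networks. Section~\ref{sec:perf} proves the lower bounds and compares the results, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and Background}
\label{sec:form}
Write $[m]=\{1,\dots,m\}$. A network has a server, $h$ relays and $K$ users. The server has one link to each relay, and each user has links from exactly $r\ge2$ relays. We write $i\in V$ when relay $i$ is linked to user $V$. Different users may have the same relays, although this does not happen in the lifts and Hamming networks on which our schemes run.

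\begin{definition}[Resolvability \cite{TR}]
A network is resolvable if its users can be divided into $\Kt$ parallel classes such that every relay is linked to exactly one user of each class. In that case $K/h=\Kt/r$.
\end{definition}

\begin{example}
\label{eg:bottle}
In the bottleneck network there are $r$ relays and $\Kt$ users, and every user is linked to every relay. Each user is a parallel class. This is a shared link cut into $r$ parts, so by \cite{MN} the bound (\ref{eq:TR}) is tight here within a constant factor.
\end{example}

\begin{example}
In the Hamming network $\mathsf H(n,r)$ the relays are the points of $\ZZ_r^n$. The users are the lines obtained by varying one coordinate, called the direction of the line, and fixing the others. Each direction gives a parallel class, so $\Kt=n$. The network $\mathsf H(2,3)$ is Example~2 of \cite{TR}, and $\mathsf H(n,2)$ is the hypercube.
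\end{example}

\begin{definition}[Lift]
A lift of a network with a finite set of sheets $\Sigma$ has relays $(i,g)$ and users $(V,g)$ for $g\in\Sigma$. Each link between $V$ and $i$ is replaced by a perfect matching between $\{V\}\times\Sigma$ and $\{i\}\times\Sigma$.
\end{definition}

A lift has the same degrees and the same ratio $K/h$ as the original network. A lift of a lift is a lift. The copies of the users in a parallel class form a parallel class, so lifts of resolvable networks are resolvable.

A \emph{walk} of length $t$ is a sequence $V_0,i_1,V_1,\dots,i_t,V_t$ in which $i_u$ is linked to $V_{u-1}$ and $V_u$, consecutive users are different, and consecutive relays are different. A walk in a lift projects to a walk in the original network.

The server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. In the placement phase each user stores $MF$ bits that are an arbitrary function of the files, where $0\le M\le N$. The relays store nothing. In the delivery phase user $V$ requests file $d_V$, and all nodes learn the requests. The server sends at most $R_1F$ bits to each relay. From these, each relay computes at most $R_2F$ bits for each of its users. The triple $(M,R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $F$, some scheme with rates $R_1+\epsilon$ and $R_2+\epsilon$ has error probability at most $\epsilon$ for every user and every demand. Let $R_1^*$ be the infimum of $R_1$ when $R_2$ is unrestricted, and put
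\[
\mu=M/N,\qquad \Lambda=\min\{N,1/\mu\}=N/\max\{M,1\}.
\]

We use the cut-set bound of \cite{MN} in the following form. Suppose that links of total rate $T$ separate $\ell\le N$ users from the server. Letting these users request $\lfloor N/\ell\rfloor$ disjoint batches of $\ell$ files gives $\lfloor N/\ell\rfloor T+\ell M\ge\ell\lfloor N/\ell\rfloor$. Hence
\begin{equation}
\label{eq:cut}
T\ge\ell-2\ell^2\mu,\qquad\text{and}\quad T\ge1-\mu\ \text{ if }\ell=1.
\end{equation}
In particular, $R_1,R_2\ge(1-\mu)/r$ on every network.

Prior work has concentrated on combination networks \cite{Ji}, which have one user for each $r$-set of relays. The scheme of \cite{TR} runs a shared-link scheme at each relay, and (\ref{eq:TR}) follows from Theorem~1 of that paper by memory sharing. Zewail and Yener \cite{ZY} obtained the same rate on all combination networks by MDS precoding. Wan et al.\ improved it in several regimes by eliminating interference across relays \cite{Wan17} and by asymmetric coded placement \cite{Wan18}. Yan et al.\ \cite{YWY} reduced the subpacketization. For general two-hop topologies, Bayat et al.\ \cite{BWC} optimize the routing of the shared-link multicast messages. Naderializadeh et al.\ \cite{NMA} study a layered architecture for general networks and express its performance through a multicast capacity region that is not known in general.

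Several of our ingredients come from elsewhere. Zero-forcing was combined with coded caching in \cite{SMK}. The closest precedents for our delivery are the schemes for Wyner's linear network \cite{WTS,LEE}, which stop interference between neighbors by caching and, in \cite{LEE}, also by cooperative zero-forcing. Those networks have bounded degree, whereas our chains of corrections branch into a number of users that grows with $\Kt$. Indexing subfiles by colorings, as we do for Hamming networks, follows \cite{YCTC,TR2}. Slabs along nearly orthogonal directions appear in the induced-matching construction of \cite{FLN}, and induced matchings were applied to caching in \cite{STD}. Our lifts combine the large-girth construction of Margulis \cite{Mar} with a version of the homology covers that Arzhantseva et al.\ \cite{AGS} embed in Hilbert space. We shrink those covers with Nisan--Wigderson set systems \cite{NW}.

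\section{Proposed Caching Scheme}
\label{sec:scheme}
We first reduce the design of a scheme to a game on the network. We then win this game on networks with a certain Euclidean embedding, show that every network has a lift with such an embedding, and finally treat the Hamming networks.

\subsection{Passing interference to users who know it}
Let each file consist of $f$ symbols $W_{d,k}$, $k\in[f]$, from a finite field $\FF$ of characteristic two. Associate a set of indices $S_i\subseteq[f]$ with each relay $i$. User $V$ \emph{knows} the index $k$ if $k\in S_i$ for some $i\in V$.

\begin{definition}
A $(p,A,B)$ scheme consists of sets $S_i$ with $|S_i|\le pf$ and a linear delivery rule for every $N$ and every demand. The rule sends at most $Af$ symbols on each server-to-relay link and at most $Bf$ symbols on each relay-to-user link. Each user must recover its file from what it receives and from the symbols $W_{d,k}$, $d\in[N]$, whose index $k$ it knows.
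\end{definition}

\begin{lemma}
\label{lem:convert}
Let $0<\eta\le1/2$. If a network has a $(p,A,B)$ scheme with $A,B\ge1/r$ and $p\le\eta/(r\Lambda)$, then
\[
R_1=(1+2\eta)(1-\mu)A,\quad R_2=(1+2\eta)(1-\mu)B
\]
are achievable with uncoded placement and linear delivery.
\end{lemma}
\begin{IEEEproof}
All users cache the same fraction $1-\lambda$ of each file, and the scheme is applied block by block to the rest. The bounded number of bits left over by rounding are routed directly.

If $M\ge1$, then $rp\le\eta\mu$. Take $\lambda=(1-\mu)/(1-rp)\le1$, and let each user also cache the symbols whose indices it knows. The cached fraction is at most $1-\lambda+\lambda rp=\mu$, and $\lambda\le(1+2\eta)(1-\mu)$.

If $M<1$, then $\Lambda=N$. Take $\lambda=1-\mu$. The server also sends relay $i$ the symbols of all files with index in $S_i$, and the relay forwards them to its users. This adds $Np\le\eta/r$ to each of $A$ and $B$.
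\end{IEEEproof}

To build a $(p,A,B)$ scheme, fix an integer $s\ge1$ and give each relay at most $Af$ \emph{slots}, each carrying one symbol. Give each user a family of pairwise disjoint \emph{groups}. A group is a set of at least $s$ slots at the relays of its owner, and the groups of one user contain at most $Bf$ slots of any one relay. Groups of different users may overlap, and they always count as different groups. Each user assigns every index that it does not know to one of its groups, with at most $s$ indices per group.

The \emph{game for index $k$} is played between the server and an opponent, and its positions are the groups. If the owner of the current group knows $k$, the server has won. Otherwise the server names $s$ slots of the group. The opponent then moves to a different group that contains one of these slots, and loses if there is none.

\begin{lemma}
\label{lem:game}
Suppose that for every user $V$ and every index $k$ unknown to $V$, the server can force a win in a bounded number of moves from the group to which $V$ assigns $k$. Then there is a $(p,A,B)$ scheme.
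\end{lemma}
\begin{IEEEproof}
Take $\FF$ large enough that each group $Q$ has an $s\times|Q|$ Vandermonde matrix $P_Q$ in which any $s$ columns are independent. For a vector $x$ with one entry per slot, the \emph{output} of $Q$ is $P_Qx_Q\in\FF^s$. Reserve a different coordinate of this output for each index assigned to $Q$.

Fix $k$, and call a group exposed if its owner does not know $k$. Let $Y_k$ be the linear map from $x$ to the outputs of all exposed groups. We claim that if the server can force a win from an exposed group $Q$ within $t$ moves, then the image of $Y_k$ contains every vector supported on the output of $Q$.

Use induction on $t$. Given $y\in\FF^s$, choose $x$ supported on the $s$ slots of the server's first move with $P_Qx_Q=y$. Any other exposed group on which $Y_k(x)$ is nonzero is a possible reply of the opponent, so the server wins from it within $t-1$ moves. For $t=1$ there is no such group. For $t>1$ these other components lie in the image by induction and can be subtracted. This proves the claim.

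Hence, for each $V$ and each $k$ unknown to $V$, there is a vector $x^{V,k}$ for which $Y_k(x^{V,k})$ is the unit vector at the coordinate that $V$ reserved for $k$. Run Algorithm~\ref{alg:main} with these vectors, and consider the coordinate that a user $V'$ reserved for $k'$. Among the terms of $x$ whose index is unknown to $V'$, only $(V,k)=(V',k')$ contributes to it, and the contribution is $W_{d_{V'},k'}$. Every other term involves a symbol whose index $V'$ knows, so $V'$ can subtract it.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Delivery in a $(p,A,B)$ scheme}
\label{alg:main}
\begin{algorithmic}[1]
\STATE The server forms $x=\sum_V\sum_{k\text{ unknown to }V}W_{d_V,k}\,x^{V,k}$.
\STATE Each relay receives the entries of $x$ in its own slots.
\STATE Each relay forwards to each of its users the entries that lie in that user's groups.
\STATE Each user computes the outputs of its groups and subtracts the terms whose indices it knows.
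\end{algorithmic}
\end{algorithm}

\begin{example}
Let the relays and users be the vertices and edges of a finite rooted tree. Take $f=s=1$ and $S_i=\emptyset$, with one slot per relay and one group of two slots per user. If the server always names the slot farther from the root, the play ends at a leaf. This gives a $(0,1,1)$ scheme, whatever the degrees are. The same cancellation underlies the Ornstein--Weiss example in ergodic theory \cite{OW}.
\end{example}

A resolvable network with $\Kt\ge2$ has no leaves, so the few users who know $k$ must take their place. The difficulty is that the same few users must end every play for index $k$, wherever it starts.

\subsection{Networks with a Euclidean embedding}
\begin{definition}
A $q$-embedding assigns a vector $\psi(i)$ to each relay and a vector $a_{V,i}$ to each relay-to-user link, in a finite-dimensional Euclidean space, with the following properties.
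\begin{enumerate}
\item[(E1)] $\|\psi(i)\|^2=q$ for every relay $i$.
\item[(E2)] For each user $V$, the $r$ vectors $a_{V,i}$ are orthonormal, and $\psi(i)-a_{V,i}$ is the same for all $i\in V$.
\item[(E3)] If $V$ and $V'$ are the ends of a walk of length between $1$ and $q$, then $\sum_{i\in V}|\ip{a_{V,i}}{a_{V',i'}}|\le2/q$ for all $i'\in V'$.
\end{enumerate}
\end{definition}

A vector $z$ gives each relay a \emph{height} $H_z(i)=\ip{z}{\psi(i)}$. We will label each index by a Gaussian vector and make it known only at relays of extreme height. The slots also get Gaussian labels, and a user listens to a slot only if the slot's relay is low, under the slot's label, among that user's relays. The server can then always move uphill with respect to the current label. The label changes at each move, but by (E3) the change barely affects the later moves. The play therefore also climbs with respect to the label of the index.

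Fix $s\in[r-1]$ and $0<\alpha<\beta$. For independent standard normal variables $y_1,\dots,y_r$, let $\theta>0$ be the probability that $\max_jy_j-\min_jy_j\le\beta$ and that $y_j\ge y_1+\alpha$ for at least $s$ values of $j$.

\begin{lemma}
\label{lem:gauss}
Suppose that a network has a $q$-embedding with $q\ge40\beta/\alpha$. Then, for all $A>1/(s\theta)$ and $B>1/s$, it has a $(p,A,B)$ scheme with
\[
p=3\exp\big(-10^{-6}\alpha^4q/\beta^2\big).
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
\rho=\Big\lfloor\frac{\alpha q}{40\beta}\Big\rfloor,\qquad \tau=\frac{\alpha\rho}{5},\qquad \gamma=\frac{\alpha}{8\rho}.
\]
Then $1\le\rho\le q$ and $\tau\ge\alpha^2q/(400\beta)$, so $3e^{-\tau^2/(2q)}\le p$.

\emph{Indices.} Label the $f$ indices by independent standard Gaussian vectors. Choose $Z$ with $\Pr(\|z\|>Z)\le\frac12e^{-\tau^2/(2q)}$. An index with label $z$ belongs to $S_i$ if $|H_z(i)|>\tau$ or $\|z\|>Z$. By (E1), $H_z(i)$ is centered normal with variance $q$, so this event has probability at most $\frac52e^{-\tau^2/(2q)}<p$.

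\emph{Slots.} Give each relay $\lfloor Af\rfloor$ slots, also with independent standard Gaussian labels. A slot at relay $i\in V$ with label $z$ is \emph{good for $V$} if the heights $H_z$ of the relays of $V$ differ pairwise by at most $\beta$, and at least $s$ of them are at least $H_z(i)+\alpha$. Define
\[
E_V=\Big\{\sum_{i\in V}c_ia_{V,i}:\ \sum_{i\in V}c_i=0\Big\}.
\]
By (E2), the projection of $z$ onto $E_V$ has coefficients
\begin{equation}
\label{eq:coef}
c_i=H_z(i)-\frac1r\sum_{j\in V}H_z(j).
\end{equation}
Being good for $V$ depends only on this projection, so it is independent of the projection onto $E_V^\perp$. Its probability is $\theta$, because the variables $\ip{z}{a_{V,i}}$, $i\in V$, are independent standard normals with the same differences as the heights.

\emph{Groups.} For each $V$, partition the ball of radius $Z$ in $E_V^\perp$ into finitely many Borel cells of diameter at most $\gamma$. An index or slot lies in a cell if the projection of its label does. Every index unknown to $V$ lies in some cell, and cells of Gaussian measure zero are almost surely empty.

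Let $f\to\infty$. By the law of large numbers, a cell of measure $\pi>0$ contains $(\pi+o(1))f$ indices. At each relay of $V$ it contains $(A\theta\pi+o(1))f$ slots that are good for $V$. Since $A\theta>1/s$, we can form disjoint groups inside the cell, each with exactly one good slot from each relay of $V$, and assign the unknown indices of the cell to them, $s$ at a time. User $V$ gets at most $f/s+O(1)\le Bf$ groups. There are finitely many users, relays and cells. So for large $f$ some choice of labels allows all these groups to be formed and also satisfies $|S_i|\le pf$ for all $i$. Fix such a choice.

\emph{Strategy.} Let $k$ be an index with label $z_0$ that is unknown to user $V_0$ and assigned to its group $Q_0$. The server first names any $s$ slots of $Q_0$. For $t\ge1$, suppose that the opponent has reached a group $Q_t$ of a user $V_t$ through a slot at relay $i_t$ with label $z_t$. That slot is good for $V_t$. The server names the slots of $Q_t$ at $s$ relays whose height under $z_t$ is at least $H_{z_t}(i_t)+\alpha$. Whatever the opponent then does,
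\begin{equation}
\label{eq:up}
\ip{z_t}{\psi(i_{t+1})-\psi(i_t)}\ge\alpha.
\end{equation}
In particular $i_{t+1}\ne i_t$. Consecutive users are also different, because the groups of one user are disjoint. The play therefore traces a walk.

Suppose that the play reaches $Q_{\rho+1}$. For $0\le u\le\rho$, the labels $z_u$ and $z_{u+1}$ lie in the same cell of $V_u$. Thus
\[
z_u-z_{u+1}=\sum_{i\in V_u}c_{u,i}\,a_{V_u,i}+e_u,\qquad \|e_u\|\le\gamma.
\]
Under $z_0$ the heights of the relays of $V_0$ lie in $[-\tau,\tau]$, since $V_0$ does not know $k$. Under the label of any slot of $Q_u$, the heights of the relays of $V_u$ differ by at most $\beta$. By (\ref{eq:coef}), $|c_{0,i}|\le2\tau+\beta$, and $|c_{u,i}|\le2\beta$ for $u\ge1$.

Let $1\le t\le\rho$. By (E2),
\[
\psi(i_{t+1})-\psi(i_t)=a_{V_t,i_{t+1}}-a_{V_t,i_t},
\]
which has norm $\sqrt2$. Apply (E3) to $V_u$ and $V_t$ and sum over $0\le u<t$. This gives
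\begin{align*}
|\ip{z_0-z_t}{\psi(i_{t+1})-\psi(i_t)}|
&\le\frac4q(2\tau+2\beta\rho)+2\gamma\rho\\
&\le\frac{10\beta\rho}{q}+\frac\alpha4\le\frac\alpha2.
\end{align*}
Together with (\ref{eq:up}), this shows that $H_{z_0}(i_{t+1})\ge H_{z_0}(i_t)+\alpha/2$. Since $H_{z_0}(i_1)\ge-\tau$, we obtain
\[
H_{z_0}(i_{\rho+1})\ge-\tau+\alpha\rho/2>\tau.
\]
Hence $k\in S_{i_{\rho+1}}$, and every user at that relay knows $k$. The server therefore wins within $\rho+1$ moves, and Lemma~\ref{lem:game} applies.
\end{IEEEproof}

\subsection{Lifting an arbitrary network}
\begin{lemma}
\label{lem:lift}
Let $\calG$ have at most $D\ge2$ users per relay, and let $q\ge2$ be an integer. Then $\calG$ has a lift $\calG_q$ with a $q$-embedding and at most $D^{C_0q^3}$ sheets, where $C_0$ depends only on $r$. Two users of $\calG_q$ share at most one relay.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: removing short cycles.} Color the relay-to-user links greedily with the colors $1,\dots,\kappa$, where $\kappa=D+r$, so that links with a common end have different colors. By Sanov's theorem, the matrices
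$T_1=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$T_2=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$
generate a free group of rank two (see \cite{Mar}). Put
\[
G_c=T_1^cT_2T_1^{-c}=\begin{pmatrix}1+4c&-8c^2\\2&1-4c\end{pmatrix}.
\]
A nonempty product of matrices $G_c^{\pm1}$ whose consecutive colors differ is a nontrivial reduced word in $T_1,T_2$, so it is not the identity. Each factor has absolute row sums at most $13\kappa^2$. With at most $2q$ factors, the product is therefore not the identity modulo $\nu=(13\kappa^2)^{2q}+2$.

Let $\calG'$ be the lift with sheets $\mathrm{SL}_2(\ZZ_\nu)$ that links $(V,g)$ to $(i,gG_c)$, where $c$ is the color of the link between $V$ and $i$. A walk of length $t$ multiplies the sheet by a product of the above kind with $2t$ factors. Hence the two ends of a walk of length $1,\dots,q$ in $\calG'$ are different users. Call such users \emph{close}. The case $t=2$ shows that two users share at most one relay, and further lifts keep this property.

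\emph{Step 2: nearly disjoint sets.} Each user of $\calG'$ is close to fewer than $(rD)^q$ others. Let $w=\lceil3q^2\ln(rD)\rceil$. By the Chernoff bound, a uniform word in $[q]^w$ agrees with a fixed word in at least $2w/q$ positions with probability at most $e^{-w/(3q)}\le(rD)^{-q}$. We can therefore give words to the users one at a time, so that close users agree in at most $2w/q$ positions. Regard the word of $V$ as a $w$-element subset $J_V$ of $J=[w]\times[q]$. Then $|J_V\cap J_{V'}|\le2w/q$ for close users.

\emph{Step 3: the embedding.} Number the relays of each user $V$ of $\calG'$ by the elements of $\ZZ_r$. Let $\calG_q$ be the lift of $\calG'$ with sheets $\ZZ_r^J$ that links $(V,x)$ to $(i,x+b\mathbf 1_{J_V})$, where $b$ is the number of $i$ in $V$. Let $\mathbf e_{j,b}$, for $j\in J$ and $b\in\ZZ_r$, be orthonormal vectors. For a relay $(i,y)$ and a user $(V,x)$ linked to it, define
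\[
\psi(i,y)=\frac1{\sqrt w}\sum_{j\in J}\mathbf e_{j,y_j},\quad
a_{(V,x),(i,y)}=\frac1{\sqrt w}\sum_{j\in J_V}\mathbf e_{j,y_j}.
\]
Property (E1) holds because $|J|=wq$. The sheets of the $r$ relays of $(V,x)$ agree outside $J_V$ and take all $r$ values in each coordinate of $J_V$. This gives (E2). It also shows that the sum in (E3), for users above $V$ and $V'$, equals $|J_V\cap J_{V'}|/w$. Since walks project to walks, $V$ and $V'$ are close, and (E3) follows.

The total number of sheets is at most $\nu^4r^{wq}$, which is at most $D^{C_0q^3}$ for a suitable $C_0=C_0(r)$.
\end{IEEEproof}

\begin{theorem}
\label{thm:lift}
Fix $r\ge2$ and $\epsilon>0$. There are constants $C=C(r)$ and $C'=C'(r,\epsilon)$ with the following property. Let $\calG$ be any network with $r$ relays per user and at most $D\ge2$ users per relay, and let $q\ge120$ be an integer. Then the lift $\calG_q$ has at most $D^{Cq^3}$ sheets, and the following rates are achievable on it with uncoded placement and linear delivery.
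\begin{enumerate}
\item[(a)] If $q\ge C'\ln(2\Lambda)$, then for every $s\in[r-1]$,
\begin{align*}
R_1&=(1-\mu)\Big(\frac{r}{s(r-s)}+\epsilon\Big),\\
R_2&=(1-\mu)\Big(\frac1s+\epsilon\Big).
\end{align*}
\item[(b)] For all $N$ and $M$,
\[
R_1=C(1-\mu)\Lambda^{C/q},\qquad R_2=6(1-\mu)/r.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) As $\alpha\to0$ and $\beta\to\infty$, $\theta$ tends to the probability that at least $s$ of the other variables exceed $y_1$, which is $(r-s)/r$. We can thus fix $\alpha$, $\beta$, $\eta$, $A>1/(s\theta)$ and $B>1/s$, depending only on $r$, $s$ and $\epsilon$, such that
\[
(1+2\eta)A\le\frac{r}{s(r-s)}+\epsilon,\qquad(1+2\eta)B\le\frac1s+\epsilon.
\]
If $C'$ is large enough, then for each $s\in[r-1]$ the condition $q\ge C'\ln(2\Lambda)$ implies that $q\ge40\beta/\alpha$ and that the number $p$ of Lemma~\ref{lem:gauss} is at most $\eta/(r\Lambda)$. Lemma~\ref{lem:convert} gives the result.

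(b) Take $s=r-1$, $\alpha^2=1+10^7\ln(6r\Lambda)/q$ and $\beta=3\alpha$. Then $q\ge40\beta/\alpha$, and $p\le3\exp(-10^{-7}\alpha^2q)\le1/(2r\Lambda)$. The event that defines $\theta$ occurs whenever $y_1\in[-\alpha-1,-\alpha]$ and $y_2,\dots,y_r\in[0,1]$. Hence $\theta>3^{-r}e^{-2\alpha^2}$. We may therefore take
\[
A=3^re^{2\alpha^2}=3^re^2(6r\Lambda)^{2\cdot10^7/q},\qquad B=3/r,
\]
and apply Lemma~\ref{lem:convert} with $\eta=1/2$.
\end{IEEEproof}

For $s=\lceil r/2\rceil$, the quantity $r/(s(r-s))$ equals $4/r$ when $r$ is even and is at most $4.5/r$ when $r$ is odd. Taking $\epsilon=1/(2r)$ gives
\begin{equation}
\label{eq:five}
R_1\le5(1-\mu)/r,\qquad R_2\le3(1-\mu)/r.
\end{equation}
Since $\Lambda\le1/\mu$, for each $\mu>0$ a single lift with $q=O(\log(2/\mu))$ serves every $N$.

\subsection{Hamming networks}
Hamming networks have many short cycles, and for $n\ge2$ and $q\ge4$ they have no $q$-embedding. Here we color the directions and use larger groups, which let the server forbid any return to a direction already used.

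\begin{theorem}
\label{thm:ham}
For all $n\ge1$, $r\ge2$, $N$ and $M$, the rates
\[
R_1=\frac{1-\mu}{r}\min\big\{n,\,216\lceil\log_4(2r\Lambda)\rceil\big\}
\]
and $R_2=36(1-\mu)/r$ are achievable on $\mathsf H(n,r)$ with uncoded placement and linear delivery.
\end{theorem}
\begin{IEEEproof}
Routing gives the term $n$. For the other term put $\sigma=\lceil\log_4(2r\Lambda)\rceil$ and $m=6\sigma$. Fix $L\subset\ZZ_r$ with $|L|=\lfloor r/2\rfloor$, and let $s=\sigma|L|$.

\emph{Indices.} Take $s$ indices for each pair $(c,o)$, where $c:[n]\to[m]$ is a coloring of the directions and $o\in\ZZ_r^m$. Thus $f=sm^nr^m$. The pair defines a map $\phi:\ZZ_r^n\to\ZZ_r^m$ by
\[
\phi_b(x)=o_b+\sum_{j:\,c(j)=b}x_j,\qquad b\in[m].
\]
The index belongs to $S_x$ if at least $5\sigma$ coordinates of $\phi(x)$ lie in $L$. For a uniform index, $\phi(x)$ is uniform on $\ZZ_r^m$. If $X$ is the number of its coordinates outside $L$, then
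\[
\frac{|S_x|}{f}=\Pr(X\le\sigma)\le5^\sigma\,\mathbb E\big[5^{-X}\big]\le5^\sigma\Big(\frac35\Big)^{6\sigma}\le4^{-\sigma}.
\]

\emph{Slots and groups.} Relay $x$ has one slot $(x,c,b,g)$ for each coloring $c$, color $b\in[m]$ and $g\in[mr^m]$. This is $(m^2/s)f$ slots. Let $V$ be a line in direction $j$. For each coloring $c'$ of $[n]\setminus\{j\}$ and each $g$, it has the group
\[
Q(V,c',g)=\{(x,c'\cup\{j\mapsto b\},b,g):x\in V,\ b\in[m]\}.
\]
These groups are disjoint and contain $(m/s)f$ slots of each relay of $V$. A slot $(x,c,b,g)$ lies in a group of the line through $x$ in direction $j$ exactly when $c(j)=b$. There are $smr^m$ indices whose coloring extends $c'$. User $V$ distributes the unknown ones among the $mr^m$ groups $Q(V,c',g)$, at most $s$ to each.

\emph{Strategy.} Fix an index with pair $(c,o)$ and map $\phi$. After $t$ moves, let the position be $Q(V_t,c_t,g)$, let $j_t$ be the direction of $V_t$, and put $b_t=c(j_t)$. The server maintains three properties.
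\begin{enumerate}
\item The colors $b_0,\dots,b_t$ are distinct.
\item We have $c_t(j_u)=b_{u+1}$ for $u<t$, and $c_t$ agrees with $c$ outside $\{j_0,\dots,j_t\}$.
\item For all $x\in V_t$ and $u<t$, we have $\phi_{b_u}(x)\in L$.
\end{enumerate}
They hold for $t=0$. Suppose that they hold for some $t<5\sigma$. Along $V_t$, the coordinate $\phi_{b_t}$ takes each value once and the other coordinates of $\phi$ are constant. So exactly $|L|$ points $x\in V_t$ have $\phi_{b_t}(x)\in L$. The server chooses $\sigma$ colors outside $\{b_0,\dots,b_t\}$, which is possible because $m-t-1\ge\sigma$. It names the $s$ slots of the group that have one of these points and one of these colors.

If the opponent uses the slot with point $x$ and color $b$, it moves to a line through $x$ in a direction $j_{t+1}\ne j_t$ with $c_t(j_{t+1})=b$. Since $b\notin\{b_1,\dots,b_t\}$, property 2 shows that $j_{t+1}$ is a new direction. Thus $b_{t+1}=c(j_{t+1})=b$, and properties 1 and 2 hold for $t+1$. Property 3 holds at $x$ for all $u\le t$. It holds along the whole new line, on which only $\phi_b$ varies.

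If the play lasts $5\sigma$ moves, properties 1 and 3 show that the current user knows the index. By Lemma~\ref{lem:game} there is a $(4^{-\sigma},36\sigma/|L|,6/|L|)$ scheme. Since $|L|\ge r/3$, Lemma~\ref{lem:convert} with $\eta=1/2$ completes the proof.
\end{IEEEproof}

\section{Performance Analysis}
\label{sec:perf}
We now compare these rates with lower bounds and with (\ref{eq:TR}). The lower bounds are direct applications of the cut-set bound (\ref{eq:cut}), so they allow coded placement and nonlinear delivery. What is new is that they can be attained. The rates (\ref{eq:five}) are already within factors five and three of the bound $(1-\mu)/r$, which holds on every network. We turn to the Hamming networks.

\begin{theorem}
\label{thm:hamconv}
On $\mathsf H(n,r)$, for all $N$ and $M$,
\[
R_1^*\ge\frac{1-\mu}{7r}\min\{n,\log_r(r\Lambda)\}.
\]
The rate $R_1$ of Theorem~\ref{thm:ham} is therefore optimal within a factor $O(\log r)$, uniformly in $n$, $N$ and $M$.
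\end{theorem}
\begin{IEEEproof}
Let $\lambda=\log_r(r\Lambda)$. If $\lambda<7$, use $R_1\ge(1-\mu)/r$. Otherwise let $j=\min\{n,\lfloor(\lambda-1)/2\rfloor\}$, which is at least $\min\{n,2\lambda/7\}$. A $j$-dimensional subgrid has $r^j$ relays and contains $\ell=jr^{j-1}$ users. We have $4\ell\le r^{2j}\le\Lambda$, so $\ell\le N$ and $\ell\mu\le1/4$. By (\ref{eq:cut}), $r^jR_1\ge\ell/2$. Hence $R_1\ge j/(2r)$.
\end{IEEEproof}

Our schemes use more than the minimum relay-to-user rate. The next theorem shows that some excess is necessary and identifies how much. For $0<\mu\le1$ and $R_2\ge(1-\mu)/r$, define
\begin{align*}
\delta&=\max\{0,\,1-\mu-(r-1)R_2\},\\
\Phi&=\delta\min\{\Kt,N,\delta/\mu\}.
\end{align*}
Here $\delta$ is the part of a file that a user cannot obtain from its cache and $r-1$ of its links.

\begin{theorem}
\label{thm:threshold}
Let $r,\Kt\ge2$, $0<\mu\le1$ and $R_2\ge(1-\mu)/r$.
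\begin{enumerate}
\item[(a)] If some relay of a network has $\Kt$ users, then every achievable triple $(\mu N,R_1,R_2)$ satisfies
\[
R_1\ge\max\{(1-\mu)/r,\ \Phi/16\}.
\]
\item[(b)] For every $\epsilon>0$, every resolvable network with $\Kt$ parallel classes has a lift on which the triple
\[
\big(\mu N,\ 2(1-\mu)+r\Phi+\epsilon,\ R_2+\epsilon\big)
\]
is achievable for every $N$.
\end{enumerate}
Apart from $\epsilon$, the two bounds on $R_1$ differ by a factor of at most $18r$.
\end{theorem}
\begin{IEEEproof}
(a) We may assume that $\delta>0$. Take $\ell\le\min\{\Kt,N\}$ users at the given relay. Cut the link into that relay and the other $r-1$ links of each of these users. Then (\ref{eq:cut}) gives $R_1\ge\delta$ for $\ell=1$, and $R_1\ge\ell(\delta-2\ell\mu)$ in general.

If $\delta<4\mu$, then $\Phi\le4\delta\le4R_1$. Otherwise take $\ell=\lfloor\min\{\Kt,N,\delta/(4\mu)\}\rfloor$. This is at least $\frac18\min\{\Kt,N,\delta/\mu\}$, so $R_1\ge\ell\delta/2\ge\Phi/16$.

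(b) The assumption on $R_2$ gives $r\delta\le1-\mu$. Split each file into two parts of relative sizes $\mu+r\delta$ and $\lambda=1-\mu-r\delta$. Since every lift is resolvable, we may apply (\ref{eq:TR}) to the first part and give it all the memory. Its server-to-relay rate is at most
\[
\delta\min\{\Kt,N,1+r\delta/\mu\}\le\delta+r\Phi,
\]
and its relay-to-user rate is $\delta$.

For the second part, allow an extra cached fraction $\mu_0=\min\{1,\epsilon\mu/(2\Kt)\}$. Apply Theorem~\ref{thm:lift}(a) with $s=r-1$ and accuracy $\epsilon/2$. The lift can be chosen in terms of $\mu_0$, independently of $N$. The two rates for this part are at most $2\lambda+\epsilon/2$ and $\lambda/(r-1)+\epsilon/2$.

The total rates are at most $2(1-\mu)+r\Phi+\epsilon/2$ and
\[
\frac{1-\mu-\delta}{r-1}+\frac\epsilon2\le R_2+\frac\epsilon2,
\]
and the cached fraction is at most $\mu+\mu_0$. To restore the memory constraint, use this scheme on a fraction $\mu/(\mu+\mu_0)$ of each file and route the remainder without caching. This adds at most $\Kt\mu_0/\mu\le\epsilon/2$ to each rate.
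\end{IEEEproof}

Fix $r$ and $R_2$, and let $\mu$ be small. If $R_2<1/(r-1)$, then $\delta$ is bounded away from zero and every resolvable network needs $R_1=\Omega(\min\{\Kt,\Lambda\})$. The scheme of \cite{TR} is then order-optimal on all of them. If $R_2>1/(r-1)$, Theorem~\ref{thm:lift}(a) gives networks with $R_1\le r/(r-1)+\epsilon$. Thus, as $R_2$ crosses $1/(r-1)$, the effect of the topology changes from a bounded factor to an unbounded one.

Table~\ref{tab:compare} collects the results. Its last two rows are lifts of the bottleneck network of Example~\ref{eg:bottle}, so they exist for all $r,\Kt\ge2$. Consider the regime $\Kt=\Lambda$ with $r$ fixed. For fixed $\epsilon<1$, the third row improves on (\ref{eq:TR}) by a factor of order $\Lambda^{1-\epsilon}$, which is a fixed positive power of the number of users. The fourth row improves on it by a factor of order $\Lambda$, the largest possible, with a number of users that is quasi-polynomial in $\Lambda$. Some growth of the network is unavoidable, since (\ref{eq:cut}) gives $hR_1\ge\frac12\lfloor\min\{K,\Lambda/4\}\rfloor$.

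\begin{table}[t]
\centering
\caption{Resolvable networks with $\Kt$ users per relay, for fixed $r$ and $\mu\le1/2$}
\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & $R_1$ & $rR_2/(1-\mu)$ & Users $K$\\
\hline
\cite{TR} & $\Theta(\min\{\Kt,\Lambda\})$ & $1$ & any\\
\hline
Thm.~\ref{thm:ham} & $\Theta(\min\{\Kt,\log(2\Lambda)\})$ & $\le36$ & $\Kt r^{\Kt-1}$\\
\hline
Thm.~\ref{thm:lift}(b) & $O(\Lambda^{\epsilon})$ & $\le6$ & $\Kt^{O(1/\epsilon^3)}$\\
\hline
Thm.~\ref{thm:lift}(a) & $\Theta(1)$ & $\le3$ & $\Kt^{O(\log^3(2\Lambda))}$\\
\hline
\end{tabular}
\end{table}

For large libraries, the gain needs both the topology and the caches. If $N\ge K$ and $M=0$, then (\ref{eq:cut}) gives $R_1\ge\Kt/r$ on every resolvable network, including our lifts. If instead the lift may depend on $N$, Theorem~\ref{thm:lift}(a) applies even at $M=0$. For $r=2$ this is a statement about storage over graphs \cite{LS}. For all $N$, $D$ and $\epsilon>0$ there is a finite $D$-regular graph such that, for every assignment of $N$ sources to its edges, storing $2+\epsilon$ times the size of one source at each vertex lets every edge recover its source from its two ends.

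These results concern scaling and do not give practical designs. The constants in the network sizes are large. The subpacketization is also large: it is $sm^nr^m$ in Theorem~\ref{thm:ham}, and we have not bounded it in Theorem~\ref{thm:lift}. Theorem~\ref{thm:lift} is a statement about a lift of $\calG$, and Example~\ref{eg:bottle} shows that it cannot hold in general for $\calG$ itself.

\section{Conclusions}
\label{sec:concl}
We showed that the inverse dependence of rate on cache size can disappear in a two-hop network. With the same degrees $r\ge2$ and $\Kt$, the optimal server-to-relay rate can grow linearly in $\Lambda$ (up to the routing limit), grow logarithmically, or stay bounded. A bounded rate is available on a finite lift of any network once the relay-to-user rate exceeds $1/(r-1)$. Several questions remain open. We have not found the optimal rate of an arbitrary given network, such as an affine plane or a random regular network. The gap of about four in the constant for the best topology remains, as does the factor $\log r$ for Hamming networks. It is also unknown whether a constant rate is possible with network size and subpacketization polynomial in $\Kt$ and $\Lambda$.

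\begin{thebibliography}{99}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{TR}
L.~Tang and A.~Ramamoorthy, ``Coded caching for networks with the resolvability property,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1605.01424.

\bibitem{Ji}
M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015, pp.~695--699.

\bibitem{ZY}
A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.

\bibitem{Wan17}
K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.

\bibitem{Wan18}
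K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``On the benefits of asymmetric coded cache placement in combination networks with end-user caches,'' arXiv:1802.10474.

\bibitem{YWY}
Q.~Yan, M.~Wigger, and S.~Yang, ``Placement delivery array design for combination networks with edge caching,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1801.03048.

\bibitem{BWC}
M.~Bayat, K.~Wan, and G.~Caire, ``Coded caching over multicast routing networks,'' arXiv:2008.08900.

\bibitem{NMA}
N.~Naderializadeh, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' arXiv:1701.05881.

\bibitem{SMK}
S.~P. Shariatpanahi, S.~A. Motahari, and B.~H. Khalaj, ``Multi-server coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{WTS}
M.~Wigger, R.~Timo, and S.~Shamai, ``Complete interference mitigation through receiver-caching in Wyner's networks,'' in \emph{Proc. IEEE ITW}, 2016, arXiv:1605.03761.

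\bibitem{LEE}
E.~Lampiris, A.~El~Gamal, and P.~Elia, ``Wyner's network on caches: Combining receiver caching with a flexible backhaul,'' arXiv:1903.06515.

\bibitem{YCTC}
Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{TR2}
L.~Tang and A.~Ramamoorthy, ``Coded caching with low subpacketization levels,'' arXiv:1607.07920.

\bibitem{FLN}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky, ``Monotonicity testing over general poset domains,'' in \emph{Proc. ACM STOC}, 2002.

\bibitem{STD}
K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{Mar}
G.~A. Margulis, ``Explicit constructions of graphs without short cycles and low density codes,'' \emph{Combinatorica}, vol.~2, no.~1, pp.~71--78, 1982.

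\bibitem{AGS}
G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula, ``Coarse non-amenability and coarse embeddings,'' \emph{Geom. Funct. Anal.}, vol.~22, pp.~22--36, 2012.

\bibitem{NW}
N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol.~49, no.~2, pp.~149--167, 1994.

\bibitem{OW}
D.~S. Ornstein and B.~Weiss, ``Entropy and isomorphism theorems for actions of amenable groups,'' \emph{J. Analyse Math.}, vol.~48, pp.~1--141, 1987.

\bibitem{LS}
Z.~Li and H.~Sun, ``On extremal rates of storage over graphs,'' arXiv:2210.06363.

\end{thebibliography}

\end{document}
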